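# The Optimal Number of Samples for Prony-Type Reconstruction of Sparse Hermite and Related Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Prony method of Peter and Plonka recovers an $M$-sparse expansion in classical orthogonal polynomials from $4M-1$ derivative values at a suitable regular point of the Sturm–Liouville operator. We show that $3M$ values suffice at all but countably many points. For Hermite expansions and $M\ge2$, we prove that $3M$ is optimal among all Prony-type methods. These are the methods that find a label of an active degree as a zero of one of finitely many polynomials whose coefficients depend polynomially on the samples. The labels, sampling points and derivative orders are arbitrary, but fixed in advance. The same bound holds for Legendre expansions unless $2M$ samples are taken at $\pm1$. In both cases, no Prony-type method works with function values alone. Under restrictions on the parameters and the sampling set, these results extend to Laguerre and Jacobi expansions. Finally, locating well-separated Hermite degrees stably, uniformly in the degree bound, takes exactly $4M$ samples at real points.

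**Key words:** Generalized Prony method, sparse expansions of orthogonal polynomials, lower bounds, algebraic independence, difference Galois theory.

**Mathematics Subject Classification:** 65D15, 33C45, 12H10, 68Q17

## 1 Introduction

A function that consists of only a few terms of a known system can often be recovered from a number of samples that does not depend on which terms occur. We consider expansions

$$f(x)=\sum_{j=1}^M c_jQ_{n_j}(x),\qquad 0\le n_1<\dots<n_M,\quad c_j\in\mathbb C\setminus\{0\},\tag{1.1}$$

where $M$ is known and the degrees and coefficients are unknown. The $Q_n$ form one of the families in Table 1, normalized as in [17]. They satisfy $\mathcal LQ_n=\lambda_nQ_n$ for the operator $\mathcal Lg:=pg''+qg'$. A point $x\in\mathbb C$ is called *singular* if $p(x)=0$, and *regular* otherwise.

| family | $p(x)$ | $q(x)$ | $\lambda_n$ |
|---|---|---|---|
| Hermite | $1$ | $-2x$ | $-2n$ |
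| Laguerre | $x$ | $\alpha+1-x$ | $-n$ |
| Jacobi | $1-x^2$ | $\beta-\alpha-(\alpha+\beta+2)x$ | $-n(n+\alpha+\beta+1)$ |

**Table 1.** The classical families, with $\alpha,\beta>-1$. The Legendre case is $\alpha=\beta=0$.

The **Prony polynomial** $P(z):=\prod_{j=1}^M(z-\lambda_{n_j})=\sum_{k=0}^M\pi_kz^k$ satisfies

$$\sum_{k=0}^M\pi_k\mathcal L^kf=\sum_{j=1}^Mc_jP(\lambda_{n_j})Q_{n_j}=0.\tag{1.2}$$

Peter and Plonka [11] apply $\mathcal L^0,\dots,\mathcal L^{M-1}$ to (1.2) and evaluate at a point $x_0$ where no $Q_n$ vanishes. The resulting Hankel system determines $P$ from the $4M-1$ values $f^{(m)}(x_0)$, $m\le4M-2$. At a singular point only $2M$ values enter. It is therefore natural to ask how much of this gap is unavoidable, especially for Hermite polynomials, which have no singular point.

Sparse sums of eigenfunctions were studied earlier by Grigoriev, Karpinski and Singer [5]. Werther [18] treated Sturm–Liouville bases with a number of derivative values linear in $M$, and the Legendre case at $x_0=1$ is due to Peter, Plonka and Roşca [12]. Stampfer and Plonka [16] allow other operators with the same eigenfunctions, as well as other functionals, such as moments. A general algebraic framework is given in [9].

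For Chebyshev expansions, $2M$ function values suffice [10], and derivative-free methods also exist for generalized Chebyshev bases [7]. The derivative-free methods for Legendre and Jacobi expansions in [14, 4] rest on approximation by cosines and use a degree bound. We know of no earlier lower bound beyond the obvious one, $2M$.

In this paper we determine three thresholds for Hermite expansions with $M\ge2$. In each row of Table 2, the minimum is taken over all predetermined sets of function and derivative values at real points.

| task | least number of samples | see |
|---|---|---|
| unique determination | $2M$ | Remark 2.5 |
| reconstruction by a Prony-type method | $3M$ | Corollary 4.3 |
| uniformly stable location of well-separated degrees | $4M$ | Theorem 5.1 |

**Table 2.** Sample numbers for Hermite expansions. All three are attained at $x_0=1/2$.

The main result is the lower bound in the second row, Theorem 4.2. It is not tied to Hankel matrices or to the operator $\mathcal L$, and it also covers Legendre expansions and, under assumptions (A1)–(A3) below, the other families. It concerns algebraic procedures of bounded size, as made precise in Definition 4.1. It does not apply to a search through the degrees, or to methods that use the digits of the samples.

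The upper bound is a short application of the sampling schemes of [16]. A similar saving is familiar from interleaved Reed–Solomon codes [1]. For the lower bound, we show that the values $Q_n(x_i)$, $Q_n'(x_i)$ satisfy no hidden algebraic relations as functions of $n$. Here we use difference Galois theory [15], with local arguments of the kind found in [6, 13]. We then use tangent space arguments in the tradition of Terracini's lemma, see [3].

Section 2 contains the algorithm with $3M$ values. In Section 3 we study how the samples depend on the degree. The lower bound is proved in Section 4, and Section 5 is concerned with stability.

## 2 Reconstruction from $3M$ derivative values

Put $q_m:=q+mp'$. Since $\lambda_m=\binom m2p''+mq'$, the Leibniz rule gives

$$(\mathcal Lg)^{(m)}=p\,g^{(m+2)}+q_m\,g^{(m+1)}+\lambda_m\,g^{(m)}.\tag{2.1}$$

We call $x_0$ *good* if no Wronskian of finitely many distinct $Q_n$ vanishes at $x_0$.

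**Lemma 2.1** *All but countably many points are good. For Hermite polynomials, every $x_0\in\mathbb Q\setminus\mathbb Z$ is good.*

**Proof.** There are countably many Wronskians, and each is a nonzero polynomial. By [2], every Wronskian of distinct polynomials $H_n(x/\sqrt2)$ is a constant multiple of a monic polynomial with integer coefficients. Thus $\sqrt2x_0$ is an algebraic integer if $x_0$ is not good. For rational $x_0$ this gives $2x_0^2\in\mathbb Z$, and hence $x_0\in\mathbb Z$. ∎

**Theorem 2.2** *Suppose that the Wronskian of $Q_{n_1},\dots,Q_{n_M}$ does not vanish at $x_0$, as is the case at every good point. Then $f$ in (1.1) can be reconstructed from $f^{(m)}(x_0)$, $m=0,\dots,3M-1$, by Algorithm 2.3.*

**Proof.** Let $h_{m,k}:=(\mathcal L^kf)^{(m)}(x_0)$. By (2.1),

$$h_{m,k+1}=p(x_0)h_{m+2,k}+q_m(x_0)h_{m+1,k}+\lambda_mh_{m,k}.\tag{2.2}$$

The data therefore determine $h_{m,k}$ for $m+2k\le3M-1$. Differentiating (1.2), we obtain

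$$\sum_{k=0}^{M-1}\pi_kh_{m,k}=-h_{m,M},\qquad m=0,\dots,M-1.\tag{2.3}$$

The coefficient matrix is $\mathbf W\operatorname{diag}(c_j)\mathbf V$, with the Wronski matrix $\mathbf W=(Q_{n_j}^{(m)}(x_0))_{m,j}$ and the Vandermonde matrix $\mathbf V=(\lambda_{n_j}^k)_{j,k}$. All three factors are invertible. Hence (2.3) determines $P$ and the degrees, and the coefficients follow from a system with matrix $\mathbf W$. ∎

**Algorithm 2.3 (Reconstruction from $3M$ values)**

**Input:** $M$, $x_0$, and $h_{m,0}=f^{(m)}(x_0)$ for $m=0,\dots,3M-1$.

1. Compute $h_{m,k}$ for $k\le M$ and $m+2k\le3M-1$ by (2.2).
2. Solve (2.3), and read off $n_1,\dots,n_M$ from the zeros of $P$.
3. Solve $\mathbf W\mathbf c=(h_{m,0})_{m=0}^{M-1}$.

**Output:** $n_j$ and $c_j$ for $j=1,\dots,M$.

**Example 2.4** For $f=H_3+H_8$ and $x_0=1/2$, the six input values are $-900$, $-7382$, $6968$, $110256$, $26880$, $-1075200$. The system (2.3) becomes

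$$\begin{pmatrix}-900&14350\\-7382&118052\end{pmatrix}\begin{pmatrix}\pi_0\\\pi_1\end{pmatrix}=\begin{pmatrix}229300\\1888472\end{pmatrix}.$$

It yields $P(z)=z^2+22z+96=(z+6)(z+16)$, and thus the degrees $3$ and $8$.

**Remark 2.5** At a good point, the first $2M$ derivative values already *determine* $f$, since the difference of two candidates has at most $2M$ terms. Fewer linear measurements never do, since they annihilate a nonzero polynomial of degree less than $2M$, and such a polynomial is a difference of two expansions (1.1). A lower bound of $3M$ therefore cannot come from a failure of uniqueness.

## 3 The samples as functions of the degree

A *sampling set* is a finite nonempty set $S\subset\mathbb C\times\mathbb N_0$. It provides the data

$$\mathbf y(f):=\big(f^{(m)}(x)\big)_{(x,m)\in S}.$$

We call the Hermite family and the Jacobi families with $\alpha=\beta$ *symmetric*. Throughout Sections 3 and 4 we assume the following.

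- **(A1)** In the Jacobi case, neither $\alpha$ nor $\beta$ lies in $\frac12+\mathbb Z$.
- **(A2)** In the Jacobi case with $\alpha\ne\beta$, we have $x+x'\ne0$ for all sampling points $x,x'$, including $x=x'$.
- **(A3)** If the family is not symmetric, and $x$ is a regular sampling point with $q_m(x)=0$ for some $m\in\mathbb N_0$, then the orders used at $x$ are $0,\dots,d-1$ for some $d$.

For Hermite and Legendre polynomials, these assumptions hold for every $S$.

### 3.1 Decomposition into blocks

We will only use degrees in a parity class $I:=\{n\in\mathbb N_0:n\equiv\epsilon \bmod 2\}$. For a symmetric family, we choose $\epsilon\in\{0,1\}$ such that at most half of the samples at $x=0$ have their order in $I$. Otherwise we put $\epsilon=0$.

For a symmetric family we have $Q_n^{(m)}(-x)=(-1)^{\epsilon+m}Q_n^{(m)}(x)$ for $n\in I$, so we merge the sampling points $x$ and $-x$. Each remaining point is called a *block*. By (2.1),

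$$p\,Q_n^{(m+2)}+q_m\,Q_n^{(m+1)}=(\lambda_n-\lambda_m)\,Q_n^{(m)}.\tag{3.1}$$

This leads to three kinds of blocks.

(a) If $x$ is singular, then $q_m(x)\ne0$ for all $m$. Each $Q_n^{(m)}(x)$ is a polynomial in $\lambda_n$ times the *basic value* $Q_n(x)$.

(b) If the family is symmetric and $x=0$, then $q_m(0)=0$ for all $m$. For $n\in I$, the value $Q_n^{(m)}(0)$ vanishes if $m\notin I$. If $m\in I$, it is a polynomial in $\lambda_n$ times the basic value $Q_n^{(\epsilon)}(0)$.

(c) At every other point there are two basic values, and $Q_n^{(m)}(x)=\mathbf s_m(\lambda_n)\cdot(Q_n(x),Q_n'(x))$, where

$$\mathbf s_0=(1,0),\quad\mathbf s_1=(0,1),\quad p(x)\,\mathbf s_{m+2}(z)=(z-\lambda_m)\mathbf s_m(z)-q_m(x)\mathbf s_{m+1}(z).\tag{3.2}$$

The dot always denotes the bilinear product. For a block $\nu$, let $r_\nu\in\{1,2\}$ be the number of its basic values. Let $U_\nu\subset\mathbb C[z]^{r_\nu}$ be spanned by the polynomials or polynomial vectors belonging to its samples, and put $d_\nu:=\dim U_\nu$. Then $\sum_\nu d_\nu\le|S|$.

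We collect all basic values of $Q_n$ in a vector $\mathbf q_n$ and put $U:=\bigoplus_\nu U_\nu$. If all $n_j$ lie in $I$, then every sample of $f$ has the form

$$\sum_{j=1}^M\mathbf a(\lambda_{n_j})\cdot c_j\mathbf q_{n_j}\tag{3.3}$$

with some $\mathbf a\in U$ that does not depend on $f$. In what follows, *generic* means outside a proper analytic subset.

**Lemma 3.1** *For generic $z_1,\dots,z_k$, the elements of $U_\nu$ that vanish at $z_1,\dots,z_k$ form a space of dimension $\max\{d_\nu-r_\nu k,0\}$.*

**Proof.** 1. For $r_\nu=1$ this is clear, so we consider a block of kind (c). Put $\mathbf e_{2i}:=(z^i,0)$ and $\mathbf e_{2i+1}:=(0,z^i)$. By (3.2),

$$p(x)^{\lfloor m/2\rfloor}\mathbf s_m=\mathbf e_m+\sigma_m\mathbf e_{m-1}+\text{terms of lower index}.$$

Here $\sigma_0=\sigma_1=0$, and $\sigma_m-\sigma_{m+2}$ equals $q_m(x)$ for even $m$ and $q_m(x)/p(x)$ for odd $m$.

If the orders are $0,\dots,d-1$, then $U_\nu$ is spanned by $\mathbf e_0,\dots,\mathbf e_{d-1}$, and the claim follows by interpolation in each component. Otherwise $q_m(x)\ne0$ for all $m$, either by (A3) or because the family is symmetric and $x\neq0$. For $m<m'$ of equal parity we have

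$$q_m+q_{m+2}+\dots+q_{m'-2}=\tfrac{m'-m}2\,q_{(m+m')/2-1},$$

and hence $\sigma_m\ne\sigma_{m'}$.

2. After adding or deleting orders, it suffices to prove the following claim. Let

$$\mathbf b_i=\mathbf e_{m_i}+\tau_i\mathbf e_{m_i-1}+\text{terms of lower index},\qquad m_1<\dots<m_{2k},$$

with $\tau_i=0$ if $m_i=0$. Assume that $\tau_i\ne\tau_j$ whenever $i\ne j$ and $m_i\equiv m_j \bmod 2$. Then the determinant $\Delta$ with rows $(\mathbf b_i(z_1),\dots,\mathbf b_i(z_k))$ is not the zero polynomial.

We use induction on $k$ and expand $\Delta$ along its last two columns. The minor $\det(\mathbf b_i(z_k),\mathbf b_j(z_k))$ has degree $\lfloor(m_i+m_j-1)/2\rfloor$. Its leading coefficient is $\pm1$ if $m_i+m_j$ is odd, and $\pm(\tau_i-\tau_j)$ otherwise. The pair $(2k-1,2k)$ is the only pair of maximal degree, unless

$$m_{2k}\equiv m_{2k-1}\bmod2\qquad\text{and}\qquad m_{2k-2}=m_{2k-1}-1.$$

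In this exceptional case we add $(\tau_{2k}-\tau_{2k-1})\mathbf b_{2k-2}$ to $\mathbf b_{2k-1}$. This preserves $\Delta$ and replaces $\tau_{2k-1}$ by $\tau_{2k}$. Afterwards $(2k-2,2k)$ is the only pair of maximal degree.

In either case, the rows outside the maximal pair satisfy the hypothesis for $k-1$. Their determinant is nonzero, and hence so is $\Delta$. ∎

### 3.2 Algebraic independence of the basic values

We recall some facts from [15, Chapter 1 and Proposition 4.1]. Two sequences are identified if they agree for large $n$. A system $\mathbf Y(n+1)=\mathbf A(n)\mathbf Y(n)$ with $\mathbf A\in GL_d(\mathbb C(n))$ has a $d$-dimensional solution space $V$. The entries of a fundamental matrix and the inverse of its determinant generate a $\mathbb C(n)$-algebra of sequences. The *Galois group* $\Gamma$ consists of the automorphisms of this algebra that commute with the shift.

**(G1)** $\Gamma$ is an algebraic subgroup of $GL(V)$, and its group of connected components is cyclic.

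**(G2)** The systems obtained from $\mathbf A$ by sums, tensor products, duals and subquotients correspond to the algebraic representations of $\Gamma$, compatibly with these operations. The image of $\Gamma$ in such a representation is the Galois group of the corresponding system.

In particular, a character of $\Gamma$ corresponds to a scalar equation $y(n+1)=\kappa(n)y(n)$. The character is trivial if and only if $\kappa=t(n+1)/t(n)$ for some rational $t$. A rational function has this form if and only if it tends to $1$ at infinity and has equally many zeros and poles in each class modulo $\mathbb Z$.

We also need a case of the Goursat–Kolchin–Ribet criterion [8, Proposition 1.8.2].

**(G3)** Let an algebraic group act on two-dimensional spaces $V_1,\dots,V_s$, with each image containing $SL(V_i)$. If $V_i\not\cong V_j\otimes\chi$ for all $i\ne j$ and all characters $\chi$, then its image in $\prod_iGL(V_i)$ contains $\prod_iSL(V_i)$.

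**Theorem 3.2** *Let $R(z,\mathbf v)$ be a polynomial that is homogeneous in $\mathbf v$. If $R(\lambda_n,\mathbf q_n)=0$ for all $n\in I$, then $R=0$.*

**Proof.** The polynomial $H_{2k+\epsilon}(x)$ is a nonzero multiple of $x^\epsilon L_k^{(\epsilon-1/2)}(x^2)$. Thus an affine change of $z$ and an invertible linear change of $\mathbf v$ reduce the Hermite case to the Laguerre case at the distinct points $x^2$. We may therefore assume that the family is Laguerre or Jacobi.

1. *The difference system.* Write the three-term recurrence as $Q_{n+1}=a(n)Q_n-b(n)Q_{n-1}$. The standard differentiation formulas express $pQ_n'$ through $Q_n$ and $Q_{n+1}$, where the coefficient of $Q_{n+1}$ is a nonzero rational function of $n$ alone. Hence $(Q_n,Q_n')^{\mathrm T}$ solves a system whose matrix $\mathbf A_x(n)$ has entries in $\mathbb C(n)[x,1/p]$. At each regular point, this system is equivalent to the recurrence.

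The matrix is unique. Indeed, a relation $uQ_n+vQ_n'=0$ with $u,v\in\mathbb C[n,x]$ forces $v$ to vanish at the $n$ simple zeros of $Q_n$ for all large $n$, so that $u=v=0$.

In the Jacobi case put $\gamma:=\alpha+\beta$. The formulas [17, (4.5.7)] express $(n+1)(n+\gamma+1)Q_{n+1}$ through $Q_n,Q_n'$, and $(n+\alpha+1)(n+\beta+1)Q_n$ through $Q_{n+1},Q_{n+1}'$, with coefficients in $\mathbb C[n,x]$. Differentiating them and eliminating second derivatives, we find that

$$(n+1)(n+\gamma+1)\,\mathbf A_x(n)\quad\text{and}\quad(n+\alpha+1)(n+\beta+1)\,\mathbf A_x(n)^{-1}\tag{3.4}$$

are polynomial in $n$.

2. *Formal solutions.* For regular $x$, we consider the Riccati equation

$$\rho(n)+b(n)/\rho(n-1)=a(n)\tag{3.5}$$

in the field $\mathbb C((n^{-1/2}))$ of formal Laurent series.

In the Jacobi case, $a=2x-x/n+O(n^{-2})$ and $b=1-1/n+O(n^{-2})$. Write $2x=\zeta+\zeta^{-1}$, where $\zeta^2\ne1$. Comparison of coefficients gives exactly two solutions,

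$$\rho_\pm=\zeta^{\pm1}\Big(1-\frac1{2n}+O(n^{-2})\Big),\tag{3.6}$$

because each new coefficient enters with the nonzero factor $1-\zeta^{\mp2}$.

In the Laguerre case, $a=(2n+\alpha+1-x)/(n+1)$ and $b=(n+\alpha)/(n+1)$. With $\rho=1+\xi$, equation (3.5) reads

$$\xi(n)\xi(n-1)+\xi(n)-\xi(n-1)-(a-2)\xi(n-1)+\frac{x}{n+1}=0.$$

Again there are exactly two solutions,

$$\rho_\pm=1\pm\sqrt{-x}\,n^{-1/2}+O(n^{-1}),\tag{3.7}$$

since each further coefficient enters with the factor $\pm2\sqrt{-x}$.

In both cases, the vectors $(1,\rho_\pm)^{\mathrm T}$ transform the recurrence into the formal system $\operatorname{diag}(\rho_+,\rho_-)$.

3. *Irreducibility.* Let $V_x$ be the solution space at a regular point $x$, and let $\Gamma_x$ be the Galois group. Suppose that $V_x$ contains an invariant line. By (G2),

$$\mathbf A_x(n)\mathbf u(n)=\kappa(n)\mathbf u(n+1)$$

for some rational $\kappa$ and some $\mathbf u\in\mathbb C[n]^2$ with coprime entries. The form of the recurrence shows that $u_1\ne0$, and that $\kappa(n)u_1(n+1)/u_1(n)$ is a rational solution of (3.5). In the Laguerre case this contradicts (3.7).

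In the Jacobi case, (3.4) and coprimality show that $(n+1)(n+\gamma+1)\kappa(n)$ is a polynomial dividing

$$(n+1)(n+\gamma+1)(n+\alpha+1)(n+\beta+1).$$

By (3.6) it has degree two. The six possible divisors give $\kappa=\zeta^{\pm1}(1+e/n+\dots)$ with $e\in\{0,\pm\alpha,\pm\beta\}$. Now (3.6) requires $e+\deg u_1=-1/2$, contrary to (A1).

4. *Comparison of two points.* Suppose that $V_x\cong V_{x'}\otimes\chi$, and let $\chi$ correspond to $\kappa$. By (G2),

$$\mathbf T(n+1)\mathbf A_x(n)=\kappa(n)\mathbf A_{x'}(n)\mathbf T(n)$$

for some $\mathbf T\in GL_2(\mathbb C(n))$. We pass to the diagonal forms of step 2. In the transformed matrix $\mathbf T$, both diagonal entries or both off-diagonal entries are nonzero. Every nonzero formal series $t$ satisfies $t(n+1)/t(n)=1+O(1/n)$. After possibly interchanging the two solutions $\tilde\rho_\pm$ at $x'$, we obtain

$$\rho_\pm=\kappa\,\tilde\rho_\pm\,(1+O(1/n)).$$

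By (3.6) and (3.7), this implies

$$\kappa(\infty)=\pm1\qquad\text{and}\qquad x=\kappa(\infty)\,x',\tag{3.8}$$

where only the plus sign is possible in the Laguerre case.

5. *The Galois group.* Let $x_1,\dots,x_s$ be the blocks of kind (c). These points are distinct and nonzero. In the Jacobi case their squares are distinct as well, by (A2) or by the merging of points.

A proper algebraic subgroup of $PGL_2(\mathbb C)$ fixes a line, preserves a pair of lines, or is finite. We apply this to the image of $\Gamma_{x_i}$. The first case is excluded by step 3. A finite image is cyclic by (G1), so it also fixes a line.

If a pair of lines is preserved and not fixed, then $V_{x_i}\cong V_{x_i}\otimes\chi$ for a character $\chi$ of order two. Thus $\kappa^2$ has the form $t(n+1)/t(n)$, while $\kappa$ does not. This forces $\kappa(\infty)=-1$, and (3.8) gives the contradiction $x_i=0$.

Hence each $\Gamma_{x_i}$ contains $SL(V_{x_i})$. By (3.8) and (G3), the group of the direct sum contains $\prod_iSL(V_{x_i})$.

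6. *Elimination of the blocks of kind (c).* Let $\mathbf h_n$ consist of the basic values of kinds (a) and (b). There are at most two of them, and they are nonzero on $I$. We extend them by zero outside $I$. Each of these sequences, as well as the indicator of $I$, solves an equation $y(n+2)=r(n)y(n)$ with rational $r\ne0$.

Adjoin these equations to the direct sum, and let $\Gamma$ be the Galois group of the whole system. For each new equation, $\Gamma$ permutes the two lines of solutions with $y(n)y(n+1)=0$. Consequently, the second derived group of $\Gamma$ fixes all the new sequences. Its image still contains the perfect group $\prod_iSL(V_{x_i})$.

We multiply $R(\lambda_n,\mathbf q_n)$ by the indicator of $I$ and apply these automorphisms. With fundamental matrices $\mathbf Y_i$, it follows for arbitrary nonzero $\mathbf t_i\in\mathbb C^2$ that

$$R\big(\lambda_n,\mathbf Y_1(n)\mathbf t_1,\dots,\mathbf Y_s(n)\mathbf t_s,\mathbf h_n\big)=0\qquad\text{for large }n\in I.$$

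The left side is a polynomial of bounded degree in the $\mathbf t_i$, so finitely many choices show that it vanishes identically for large $n\in I$. The matrices $\mathbf Y_i(n)$ are invertible. Hence every coefficient of $R$ with respect to the variables of kind (c) vanishes at $(\lambda_n,\mathbf h_n)$ for large $n\in I$.

7. *The remaining blocks.* These coefficients are homogeneous in $\mathbf h$. If $\mathbf h$ has at most one entry, they are therefore zero. By (A2), two entries occur only for a symmetric Jacobi family. For $n=2k+\epsilon$, their quotient is

$$\theta_k:=\frac{Q_n(1)}{Q_n^{(\epsilon)}(0)}=(-1)^k\frac{(\alpha+1)_k}{(\epsilon+\frac12)_k}.$$

By (A1), the zero and the pole of $\theta_{k+1}/\theta_k$ lie in different classes modulo $\mathbb Z$. Thus no positive power of $\theta_k$ is rational in $k$. Hypergeometric sequences with pairwise non-rational quotients are linearly independent over $\mathbb C(k)$, see [13]. Applied to the powers of $\theta_k$, this gives $R=0$. ∎

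## 4 Lower bounds for Prony-type methods

Prony's method finds the active terms as zeros of a polynomial built from the data. The following definition retains only this feature.

**Definition 4.1** *A Prony-type method for $M$-sparse expansions on $S$ consists of pairwise distinct labels $\mu_0,\mu_1,\ldots\in\mathbb C$ and a finite list of polynomials $G(\mathbf y,t)$ with the following property. For every $f$ in (1.1) with integer coefficients $c_j$, there is a $G$ in the list such that $G(\mathbf y(f),\cdot)$ is not the zero polynomial and vanishes at $\mu_{n_j}$ for at least one $j$.*

The labels may be the eigenvalues of any operator that is diagonal in the basis $Q_n$ with simple eigenvalues. No restriction is placed on how $n$ is obtained from $\mu_n$. The finite list allows case distinctions, and spurious zeros are permitted. Algorithm 2.3 at a good point is an example, with $\mu_n=\lambda_n$ and with $G$ the determinant whose rows are $(h_{m,0},\dots,h_{m,M})$, $m<M$, and $(1,t,\dots,t^M)$.

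**Theorem 4.2** *Let $M\ge2$, assume (A1)–(A3), and suppose that a Prony-type method exists on $S$. Then the following statements hold.*

*(i) Either $|S|\ge3M$, or at least $2M$ samples are taken at singular points.*

*(ii) $S$ contains a derivative of order at least $M-1$. If all sampling points are regular, it contains one of order at least $2M-2$. In particular, no finite number of function values suffices.*

**Proof.** We use the blocks of Section 3. For $w=(z,\mathbf v)$ and a polynomial vector $\mathbf a$, we put $\ell_{\mathbf a}(w):=\mathbf a(z)\cdot\mathbf v$, so that

$$\mathrm d\ell_{\mathbf a}=\mathbf a(z)\cdot\mathrm d\mathbf v+(\mathbf a'(z)\cdot\mathbf v)\,\mathrm dz.$$

By (3.3), the data are the values of a polynomial map $\mathbf y(w_1,\dots,w_M)$ at $w_j=(\lambda_{n_j},c_j\mathbf q_{n_j})$. The components of this map have the form $\sum_j\ell_{\mathbf a}(w_j)$ with $\mathbf a\in U$.

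1. *The label is an algebraic function of $w$.* Consider the set

$$E:=\{(\lambda_n,c\,\mathbf q_n,\mu_n):n\in I,\ c\in\mathbb Z\setminus\{0\}\}.$$

By Theorem 3.2, its projection to $w$-space is Zariski dense. Hence some irreducible component $Z$ of its Zariski closure has a dense projection. The set $E\cap Z$ is dense in $Z$. It involves infinitely many $n$, so the last coordinate $t$ is not constant on $Z$. The closure of $E$ is invariant under the connected group of scalings $\mathbf v\mapsto c\mathbf v$, $c\in\mathbb C\setminus\{0\}$, and therefore so is $Z$.

The tuples in $(E\cap Z)^M$ with distinct degrees are dense in the irreducible variety $Z^M$. Definition 4.1 divides them into finitely many classes according to $G$ and $j$, and one class is dense. For this $G$, the polynomial $G(\mathbf y(w_1,\dots,w_M),t)$ is nonzero, while

$$G(\mathbf y(w_1,\dots,w_M),t_j)=0\qquad\text{on }Z^M.\tag{4.1}$$

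By symmetry, (4.1) holds for every $j$. In particular, $Z$ is not the whole space, so it is a hypersurface.

Near a generic point, $Z$ is the graph of a holomorphic function $\mu$ on a ball $\Omega$, with $\mathrm d\mu\ne0$. The invariance under scaling gives

$$\mathbf v\cdot\nabla_{\mathbf v}\mu=0.\tag{4.2}$$

By (4.1), $\mu(w_j)$ is algebraic over the field generated by the components of $\mathbf y$. Differentiating its minimal polynomial, we see that $\mathrm d\mu(w_j)$ is generically a linear combination of their differentials. Thus, for generic $(w_1,\dots,w_M)\in\Omega^M$, there are $\mathbf a_1,\dots,\mathbf a_M\in U$ with

$$\mathrm d\ell_{\mathbf a_j}(w_j)=\mathrm d\mu(w_j),\qquad\mathrm d\ell_{\mathbf a_j}(w_i)=0\quad(i\ne j).\tag{4.3}$$

These vectors are linearly independent, and (4.2) gives $\ell_{\mathbf a_j}(w_j)=0$.

2. *Small blocks are useless.* We call a block *large* if $d_\nu>r_\nu(M-1)$. By (4.3), $\mathbf a_1$ vanishes at $z_2,\dots,z_M$. Lemma 3.1 shows that its components in all blocks that are not large are zero. Since $\mathbf a_1\ne0$, a large block exists.

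A large block uses at least $M$ distinct orders in case (a), at least $M$ distinct orders of equal parity in case (b), and at least $2M-1$ distinct orders in case (c). This proves (ii).

Since $\nabla_{\mathbf v}\mu(w_1)=\mathbf a_1(z_1)$, the function $\mu$ depends only on $z$ and the variables of the large blocks. We discard all other blocks from $U$ and $\mathbf v$, and put $D:=\sum r_\nu$ and $d:=\sum d_\nu$, summed over the large blocks.

3. *A dimension count.* For generic $w_2,\dots,w_M$, let

$$\mathcal N':=\{\mathbf a\in U:\mathrm d\ell_{\mathbf a}(w_i)=0\text{ for }i\ge3\},\qquad\mathcal N:=\{\mathbf a\in\mathcal N':\mathrm d\ell_{\mathbf a}(w_2)=0\}.$$

For generic $w_1$, the space $\mathcal N$ contains the nonzero vector $\mathbf a_1$, and $\ell_{\mathbf a_1}(w_1)=0$. A fixed nonzero vector cannot have this property for generic $w_1$. Hence $\dim\mathcal N\ge2$.

By Lemma 3.1, the conditions $\mathbf a(z_i)=0$, $i\ge2$, define a space of dimension $d-D(M-1)$. We claim that the remaining $M-1$ conditions $\mathbf a'(z_i)\cdot\mathbf v_i=0$ are independent on this space. By symmetry, it suffices to find an element that violates only the condition with $i=2$.

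Since $\mathcal N\ne0$, evaluation at a generic point is not injective on $\mathcal N'$. So there is a nonzero polynomial family $s\mapsto\mathbf a(s,\cdot)\in\mathcal N'$ with $\mathbf a(s,s)\equiv0$. We choose one of minimal degree in $s$. It is not constant in $s$, and minimality gives $(\partial_s\mathbf a)(s,s)\not\equiv0$. Therefore

$$(\partial_z\mathbf a)(s,s)=-(\partial_s\mathbf a)(s,s)\not\equiv0,$$

and $\mathbf a(z_2,\cdot)$ is the required element for generic $w_2$. We conclude that

$$d=(D+1)(M-1)+\dim\mathcal N\ge(D+1)(M-1)+2.\tag{4.4}$$

Assume now that $|S|<3M$. For $D\ge3$, (4.4) gives $d\ge4M-2\ge3M$, which is impossible. For $D=1$, there is a single large block, of kind (a) or (b), and $d\ge2M$. A block of kind (b) has $d\le|S|/2<2M$ by the choice of $\epsilon$. So the block is singular, as asserted in (i).

It remains to exclude $D=2$. In this case (4.4) forces

$$d=3M-1,\qquad\dim\mathcal N=2,\qquad\dim\mathcal N'\le5,\tag{4.5}$$

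where the last inequality holds because $\mathcal N$ is cut out of $\mathcal N'$ by three conditions.

4. *Labels that depend only on $z$.* Suppose that $\nabla_{\mathbf v}\mu\equiv0$. Then the $M$ independent vectors $\mathbf a_j$ vanish at all of $z_1,\dots,z_M$. There is either one large block with $r_\nu=2$, or there are two with $r_\nu=1$ and $d_\nu\ge M$. In both cases, Lemma 3.1 shows that such vectors form a space of dimension $d-2M=M-1$. This is a contradiction.

5. *Labels that depend on $\mathbf v$.* Otherwise we shrink $\Omega$ so that $\mathbf v\ne0$ and $\nabla_{\mathbf v}\mu\ne0$ throughout. Let $K(w_1)$ be the set of all $\mathbf a\in\mathbb C[z]^2$ for which $\ell_{\mathbf a}$ vanishes near $w_1$ on the level set $\{\mu=\mu(w_1)\}$. This level set contains a curve $(z,\mathbf v(z))$ through $w_1$. Hence any two elements of $K(w_1)$ are proportional over $\mathbb C(z)$.

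We claim that, generically, $\mathbf a_1\in K(w_1)$. Choose a basis $\mathbf g,\tilde{\mathbf g}$ of $\mathcal N$, and put $\varphi:=\ell_{\mathbf g}/\ell_{\tilde{\mathbf g}}$. Since $\ell_{\mathbf a_1}(w_1)=0$, the vector $\mathbf a_1$ is a nonzero multiple of $\mathbf g-\varphi(w_1)\tilde{\mathbf g}$. By (4.3), $\mathrm d\varphi$ and $\mathrm d\mu$ are then proportional at generic $w_1$. Thus $\varphi$ is locally constant on the level sets of $\mu$, and the claim follows.

Now fix generic $w_3,\dots,w_M$ and $w_1$. The set $K(w_1)$ is nonzero and closed under the removal of scalar polynomial factors. Therefore $K(w_1)=\mathbb C[z]\,\mathbf b$, where $\mathbf b$ has coprime entries and does not depend on $w_2$. For generic $w_2$ we have $\ell_{\mathbf b}(w_2)\ne0$ and $\mathbf a_1=g\mathbf b\in\mathcal N'$ with a nonzero polynomial $g$. The condition $\mathrm d\ell_{\mathbf a_1}(w_2)=0$ yields $g(z_2)=g'(z_2)=0$.

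In a space of polynomials of dimension at most two, only finitely many points are double zeros of nonzero elements, since they are zeros of the Wronskian of a basis. It follows that

$$\dim\big(\mathcal N'\cap K(w_1)\big)\ge3.$$

Finally, choose a second generic point $\tilde w_1$ with $\ell_{\mathbf b}(\tilde w_1)\ne0$. The generator of $K(\tilde w_1)$ is not proportional to $\mathbf b$, so $K(w_1)\cap K(\tilde w_1)=0$. Hence $\dim\mathcal N'\ge6$, which contradicts (4.5). ∎

Together with Lemma 2.1 and Theorem 2.2, we obtain the exact number of samples.

**Corollary 4.3** *Let $M\ge2$. For Hermite expansions, the smallest sampling set that admits a Prony-type method has exactly $3M$ elements. The same holds for Legendre expansions among sampling sets that avoid $\pm1$. Under (A1)–(A3), it holds for Laguerre and Jacobi expansions among sampling sets of regular points.*

The obstruction persists if the points, labels and polynomials are adapted to a known degree bound. We say that a method has *size at most $B$* if the number of samples, their orders, the number of polynomials $G$ and their total degrees are all at most $B$.

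**Corollary 4.4** *Consider a symmetric family satisfying (A1), and let $M\ge2$. For every $B$ there is an $N$ with the following property. A method of size at most $B$ that satisfies Definition 4.1 for all $f$ of degree at most $N$ can use neither function values alone, nor fewer than $3M$ samples taken only at regular points.*

**Proof.** Suppose that such methods exist for all $N$. For infinitely many $N$ they are of the same one of these two types and use the same list of orders. We regard the sampling points, the coefficients of the polynomials $G$ and all labels as unknowns. Distinctness of the labels, regularity of the points where it is required, and the condition of Definition 4.1 for each single $f$ form a countable system of Boolean combinations of polynomial equations. Every finite subsystem is solvable.

By the compactness theorem, the whole system is solvable in a countable extension field of $\mathbb Q(\alpha)$, or of $\mathbb Q$ in the Hermite case. This extension embeds into $\mathbb C$ over the base field. We obtain a Prony-type method that contradicts Theorem 4.2. ∎

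**Remarks 4.5** 1. For real sampling points, Definition 4.1 covers every procedure that finds a list containing an active label by a bounded number of arithmetic operations, comparisons and polynomial root computations. Indeed, by the Tarski–Seidenberg theorem, the relation between the data and the real part of an output is semialgebraic with finite fibres. Each such real part is then a zero of one of the defining polynomials that does not vanish identically at the data. The same holds for imaginary parts. After adding all truncations of these polynomials to the list, resultants provide the polynomials $G$.

2. Assumption (A1) cannot simply be dropped, since $2M$ function values suffice for Chebyshev expansions [10]. We do not claim that (A1)–(A3) are the weakest possible assumptions. The condition $M\ge2$ is necessary: for $M=1$, two samples at a good point give the label $\mu_n=Q_n'(x_0)/Q_n(x_0)$.

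## 5 Stable recovery of sparse Hermite expansions

We finally turn to perturbed data, now without any restriction on the method. Let $\omega_n:=\sqrt{2n+1}$. We normalize $\tilde H_n:=H_n/|H_n(0)|$ for even $n$, and $\tilde H_n:=\omega_nH_n/|H_n'(0)|$ for odd $n$.

The function $\psi=\mathrm e^{-x^2/2}\tilde H_n$ solves $\psi''+\omega_n^2\psi=x^2\psi$ and has the same initial values at $0$ as $\cos(\omega_nx-n\pi/2)$. Variation of constants for $m\le1$, and (3.1) for larger $m$, give the classical formula

$$\omega_n^{-m}\tilde H_n^{(m)}(x)=\mathrm e^{x^2/2}\cos\Big(\omega_nx+\frac{(m-n)\pi}2\Big)+O(\omega_n^{-1})\tag{5.1}$$

for fixed $x\in\mathbb R$ and $m\in\mathbb N_0$, cf. [17, Section 8.22].

For $\delta>0$, let $\mathcal F_N(\delta)$ be the set of expansions $\sum_{j=1}^Mc_j\tilde H_{n_j}$ with

$$\delta\le|c_j|\le1,\qquad\delta N\le n_j\le N,\qquad n_{j+1}-n_j\ge\delta N.$$

We measure each sample relative to its natural size by putting

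$$\|f\|_{S,N}:=\max_{(x,m)\in S}\omega_N^{-m}|f^{(m)}(x)|.$$

Further, let $\operatorname{dist}_N(f,g)$ be the Hausdorff distance between the sets of active degrees of $f$ and $g$, divided by $N$.

**Theorem 5.1** *(i) Let $x_0\in\mathbb R$ and $S=\{(x_0,m):0\le m<4M\}$. For every $\delta>0$ there is a constant $C=C(M,\delta,x_0)$ such that*

$$\operatorname{dist}_N(f,g)\le C\,\|f-g\|_{S,N}\qquad\text{for all }N\ge1\text{ and }f,g\in\mathcal F_N(\delta).$$

*(ii) Let $S\subset\mathbb R\times\mathbb N_0$ be a fixed sampling set with fewer than $2M$ distinct even orders, or fewer than $2M$ distinct odd orders. This holds whenever $|S|<4M$. Then there are $\delta>0$ and, for all large $N$, expansions $f_N,g_N\in\mathcal F_N(\delta)$ with*

$$\operatorname{dist}_N(f_N,g_N)\ge\delta\qquad\text{and}\qquad\|f_N-g_N\|_{S,N}\to0.$$

**Proof.** 1. Let $n_i$ and $n_i'$ be the degrees of $f$ and $g$, and put $\eta:=\|f-g\|_{S,N}$. For fixed $j$, the polynomial

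$$\Pi(z):=\prod_{i\ne j}(z-\lambda_{n_i})\prod_{i=1}^M(z-\lambda_{n_i'})$$

satisfies $\Pi(\mathcal L)(f-g)=c_j\Pi(\lambda_{n_j})\tilde H_{n_j}$. Its coefficient of $z^k$ is $O(N^{2M-1-k})$. By (2.1), we have $(\mathcal L^k(f-g))^{(m)}(x_0)=O(\eta\,\omega_N^{2k+m})$ for $k\le2M-1$ and $m\le1$. Thus

$$|c_j|\,|\Pi(\lambda_{n_j})|\,\Big(|\tilde H_{n_j}(x_0)|+\omega_N^{-1}|\tilde H_{n_j}'(x_0)|\Big)=O(\eta N^{2M-1}).$$

The last factor on the left is bounded below, by (5.1), the simplicity of the zeros of $H_n$, and $\omega_{n_j}\ge\sqrt\delta\,\omega_N$. All factors of $\Pi(\lambda_{n_j})$ have modulus at least $\delta N$, except possibly the one belonging to the nearest $n_i'$. Hence $\min_i|n_j-n_i'|=O(\eta N)$. Interchanging $f$ and $g$ completes the proof of (i).

2. Choose $\epsilon\in\{0,1\}$ and a set $J$ of $2M-1$ orders that contains all orders of parity $\epsilon$ occurring in $S$. Put $t_j:=\sqrt{j/(2M+1)}$ for $j=1,\dots,2M$. Generalized Vandermonde matrices with distinct positive nodes are invertible. So there are numbers $c_j$, all nonzero and of modulus at most one, with

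$$\sum_{j=1}^{2M}c_jt_j^m=0,\qquad m\in J.\tag{5.2}$$

For each $\tau>0$, the real numbers $\omega$ with $|\mathrm e^{\mathrm i\omega x}-1|<\tau$ at all sampling points have bounded gaps, by almost periodicity. Moreover, $\omega_{n+4}-\omega_n\to0$. Letting $\tau$ tend to zero slowly with $N$, we can therefore choose degrees $n_j=n_j(N)\equiv\epsilon\bmod4$ such that $n_j/N\to t_j^2$ and $\mathrm e^{\mathrm i\omega_{n_j}x}\to1$ at all sampling points. Then (5.1) gives

$$\omega_N^{-m}\sum_{j=1}^{2M}c_j\tilde H_{n_j}^{(m)}(x)\longrightarrow\mathrm e^{x^2/2}\cos\frac{(m-\epsilon)\pi}2\,\sum_{j=1}^{2M}c_jt_j^m,\qquad(x,m)\in S.$$

If $m$ has parity $\epsilon$, the limit is zero by (5.2). Otherwise the cosine vanishes. Hence

$$f_N:=\sum_{j=1}^Mc_j\tilde H_{n_j}\qquad\text{and}\qquad g_N:=-\sum_{j=M+1}^{2M}c_j\tilde H_{n_j}$$

satisfy (ii) for sufficiently small $\delta$. ∎

**Remark 5.2** For Hermite expansions, the count $4M-1$ of [11] can thus be lowered to $3M$ for exact data. With either count, no method locates the degrees stably and uniformly in $N$ in the sense of Theorem 5.1. Adding the single value $f^{(4M-1)}(x_0)$ to the data of [11] makes this possible.
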